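\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cone}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\let\epsilon\varepsilon

\title{Neural network classifiers with few wide layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the neurons that a ReLU classifier on $\R^d$ needs beyond width $d$. To separate
any compact convex set from the data around it, $\lceil d/2\rceil$ layers of width $d+1$
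followed by layers of width $d$ are enough, and this number of extra neurons is optimal.
For every fixed compact Lipschitz decision boundary, the number of layers of width $d+1$
can be bounded independently of the gap between the classes.
\end{abstract}

\maketitle

\section{Introduction}

One way to understand a deep classifier is to ask what each of its layers does to the data.
A ReLU network on $\R^d$ whose layers all have width at most $d$ cannot separate a class
from another class that surrounds it, while width $d+1$ is enough for any two disjoint
compact classes. The additional neuron therefore does something that depth cannot do. It is
natural to ask what that is, and how many times it has to be done.

Ewald \cite{Ewa25} answered this for a model of concentric data, using the truncation maps
developed with Chen \cite{CE24}. The main theorem of \cite{Ewa25} says that if $\X_1$ lies
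in a $d$-simplex and $\X_2$ lies outside it, then the data is interpolated by a network
with two hidden layers, of widths $d+1$ and $d_2$, for any $2\le d_2\le d+1$. So a single
neuron beyond width $d$ is enough. The hypothesis is restrictive, however. A simplex fits
between a ball and a concentric sphere only if the ratio of their radii exceeds $d$.

In this paper the simplex is replaced first by an arbitrary convex set, and then by an
arbitrary compact Lipschitz boundary. For a network with hidden widths
$d_1,\dots,d_{L-1}$, we call
\begin{align}\label{excess}
    E=\sum_{\ell=1}^{L-1}\max(d_\ell-d,0)
\end{align}
its \emph{excess}. We prove the following for $d\ge2$ and compact classes.
\begin{itemize}
    \item If $\X_2$ misses the convex hull of $\X_1$, then the data is interpolated by a
    network whose first $\lceil d/2\rceil$ hidden layers have width $d+1$ and whose other
    hidden layers have width $d$. For some data of this kind, every network that separates
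    the classes has excess at least $\lceil d/2\rceil$, whatever its depth and the order of
    its layers (Theorem \ref{thm:convex}).
    \item For every compact Lipschitz hypersurface $M$ there is a number $n(M)$ such that
    all data separated by $M$, with any number of classes, is interpolated using at most
    $n(M)$ layers of width $d+1$, the others having width $d$ (Theorem \ref{thm:general}).
    The components of $M$ may be nested, knotted or linked, and the classes may come
    arbitrarily close to $M$. No such bound depends on $d$ alone (Proposition
    \ref{prop:spheres}).
\end{itemize}

Thus wide layers are needed for the shape of the boundary, and any degree of accuracy can
then be supplied by layers of width $d$. The number of these narrow layers depends on the
data, as it must (Remark \ref{rem:depth}), and we do not optimize it. The value
$\lceil d/2\rceil$ has a geometric explanation. To open a passage through the outer class,
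the network magnifies a small piece of the gap in all $d$ directions, and each extra neuron
accounts for at most two directions.

We work with compact classes, such as supports of distributions or unions of closed balls
around samples. The theorem of \cite{Ewa25} remains true in this setting, and it is here
that width $d+1$ matters: finite data with two labels can be projected injectively to a
line and then interpolated at width $2$ \cite[Propositions 2 and 4]{HS17}.

\subsection*{Related work}
First, it is known that width $d+1$ suffices if it is allowed in every layer. This follows
from the approximation theorem of Hanin and Sellke \cite{HS17}; see
\cite[Theorem D.1]{RL26}. Liu and Chen \cite{LC24} obtain the optimal uniform approximation
rate at width $d+11$. There are also classifiers of small depth built from polytopes or
convex covers, with a neuron for each face or separating hyperplane \cite{LMY24,LY26}. For
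a curved boundary, the excess of all these constructions tends to infinity as the gap
closes.

Second, the closest result on narrow layers is due to Vallin, Larsson and Larson
\cite{VLL24}, building on \cite{VLL23}. They show that a network of width equal to the
input dimension can classify the two sides of a single $C^2$ graph to any accuracy. We
borrow their idea of moving the data from the outside in by many projections onto
half-spaces. Lemma \ref{lem:sweep} is a version of it with a general convex potential and
locally chosen directions.

Finally, the obstruction at width $d$ was established in \cite{HS17,Joh18,BDS18}; see also
\cite{GL20}, and \cite{RL26} for obstructions from linking numbers. In our terms, these
results give $E\ge1$. Lemma \ref{lem:skeleton} starts from the observation in
\cite[Lemma 6]{HS17} that an inactive neuron makes the network constant along a ray. We are
not aware of an earlier bound beyond $E\ge 1$ for binary classification with $d\ge2$ and
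unrestricted depth.

\section{Setting and technical tools}\label{sec:tools}

Throughout, $d\ge2$. We write $a^+=\sigma(a)=\max(a,0)$ and $a^-=\sigma(-a)$. The Euclidean
norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$. A network maps $x^{(0)}\in\R^{d}$ to
$x^{(L)}\in\R^{d_L}$ by
\begin{align*}
    x^{(\ell)}&=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{d_\ell},\qquad \ell=1,\dots,L-1,\\
    x^{(L)}&=W_Lx^{(L-1)}+b_L,
\end{align*}
with $\sigma$ applied to each coordinate. A hidden layer is \emph{wide} if $d_\ell>d$ and
\emph{narrow} otherwise. The network \emph{interpolates} nonempty compact classes $\X_j$
with labels $y_j$ if it equals $y_j$ at every point of $\X_j$.

A map on $\R^d$ has \emph{cost at most $n$} if, on each compact set, it agrees with a
network that has at most $n$ hidden layers of width $d+1$ and all other hidden layers of
width $d$. Smaller layers can be padded with zeros. Affine maps have cost $0$, and cost
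bounds add under composition, because consecutive affine maps can be merged.

\subsection{Projections and strings}

\begin{lemma}\label{lem:layer}
Let $A$ be a matrix and let $h_1,\dots,h_k$ be affine functions. On any compact set, the map
$x\mapsto Ax+c+\sum_i h_i(x)^+v_i$ is computed by one hidden layer of width $\rank A+k$. In
particular, if $h$ is affine and $\nabla h\cdot v=-1$, then
\begin{align}\label{proj}
    \tau(x)=x+h(x)^+v
\end{align}
has cost $0$.
\end{lemma}

\begin{proof}
The vector $Ax$ is a linear function of $\rank A$ linear forms in $x$. After adding large
biases, these forms are positive on the compact set and pass through $\sigma$ unchanged.
For the last claim, write $\tau(x)=x+h(x)v+h(x)^-v$, and note that the linear part of
$x+h(x)v$ annihilates $v$.
\end{proof}

The map \eqref{proj} is the projection onto the half-space $\{h\le0\}$ along $v$. In the
language of \cite{Ewa25}, it is a truncation map whose cone has only one face near the data.
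The coordinatewise clipping $\pi_R$ onto $[-R,R]^d$, given by
$x_i\mapsto R-(2R-(x_i+R)^+)^+$, also has cost $0$.

Following \cite{HS17}, a \emph{string} of length $n$ is a function $g=g_n$ built from affine
functions $h_j$ by setting $g_1=h_1$ and taking each subsequent $g_j$ to be one of
\[
    \max(g_{j-1},h_j)=h_j+(g_{j-1}-h_j)^+,\qquad \min(g_{j-1},h_j)=h_j-(h_j-g_{j-1})^+.
\]
Carrying $x$ in $d$ neurons shows that any map $x\mapsto Ax+g(x)v$ has cost at most $n$. We
will use the following result.

\begin{lemma}[{\cite[Proposition 3]{HS17}}]\label{lem:HS}
Every continuous real function on a compact subset of $\R^d$ is a uniform limit of strings.
\end{lemma}

\subsection{Narrow layers}
The next lemma moves a compact set down a convex potential at no cost. The directions of
motion only have to be chosen locally.

\begin{lemma}\label{lem:sweep}
Let $V:\R^d\to\R$ be $C^1$ and strictly convex, let $a<b$, and let $Z\subset\R^d$ be
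compact. Suppose each $z\in Z$ with $V(z)\ge b$ is given an open neighborhood $O_z$ and a
vector $v_z$ with $\nabla V(z)\cdot v_z<0$. Call the segment from $x\in Z$ to $x+sv_z$,
$s>0$, a \emph{step} if it lies in $O_z\cap\{V>a\}$ and $V$ decreases along it. Assume that
every step ends in $Z$.

Then there is a map $N$ of cost $0$ which fixes $\{V\le a\}$ pointwise, such that
$N(Z)\subset Z\cap\{V\le b\}$ and each $x\in Z$ is joined to $N(x)$ by a finite, possibly
empty, sequence of steps.
\end{lemma}

\begin{proof}
After rescaling $v_z$ and shrinking $O_z$, we may assume $\nabla V\cdot v_z\le-1$ on $O_z$.
By compactness there are $r,C>0$ such that, for each $z\in Z\cap\{V\ge b\}$, the closed ball
$\overline B(z,2r)$ lies in some $O_w$ with $|v_w|\le C$. Increase $C$ so that
$|\nabla V|\le C$ on $\conv Z$. By strict convexity we can choose $0<\eta<\min(b-a,r/C)$ with
\begin{align}\label{strict}
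    V(x)-V(z)-\nabla V(z)\cdot(x-z)\ge\eta
    \quad\text{whenever } x,z\in Z,\ |x-z|\ge r.
\end{align}

Put $Y_0=Z$. Given a compact set $Y_{j-1}\subset Z$, let $z_j$ maximize $V$ on it, and stop
if $V(z_j)\le b$. Otherwise take $w$ as above for the point $z_j$, set
\[
    h_j(x)=\eta+\nabla V(z_j)\cdot(x-z_j),
\]
let $\tau_j$ be the projection onto $\{h_j\le0\}$ along $v_w$, and put
$Y_j=\tau_j(Y_{j-1})$. Convexity gives $h_j(x)\le\eta+V(x)-V(z_j)$. Hence
$\{h_j\ge0\}\subset\{V>a\}$, and $\tau_j$ fixes $\{V\le a\}$.

Suppose $x\in Y_{j-1}$ is moved by $\tau_j$. Then $0<h_j(x)\le\eta$, and $|x-z_j|<r$ by
\eqref{strict}. Also $\tau_j(x)=x+sv_w$ with $0<s\le\eta$. The segment from $x$ to
$\tau_j(x)$ therefore lies in $\overline B(z_j,2r)\cap\{h_j\ge0\}$, so it is a step, and
\begin{align}\label{length}
    |\tau_j(x)-x|\le C\bigl(V(x)-V(\tau_j(x))\bigr).
\end{align}
In particular $Y_j\subset Z$.

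It remains to see that the process stops. For $j<k$, the point $z_k$ is the image of some
$x\in Y_j$ under the intervening projections. Since $h_j(x)\le0$, we have
$|x-z_j|\ge\eta/C$. Since $V(x)\le V(z_j)$, summing \eqref{length} gives
\[
    |x-z_k|\le C\bigl(V(z_j)-V(z_k)\bigr)\le C^2|z_j-z_k|.
\]
Thus $|z_j-z_k|\ge\eta/(C+C^3)$. As $Z$ is compact, there are only finitely many $z_j$, and
we let $N$ be the composition of the $\tau_j$.
\end{proof}

\subsection{Wide layers}
The following map leaves a cone in place, empties the opposite cone, and magnifies whatever
it folds onto the first one. Each layer handles two coordinates.

\begin{lemma}\label{lem:open}
Let $\cone\subset\R^d$ be a closed convex cone with apex $0$ that contains no line. Let
$\lambda>0$ and $m=\lceil d/2\rceil$. There is a map $F:\R^d\to\R^d$, computed on each
compact set by $m$ hidden layers of width $d+1$, such that
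\begin{enumerate}
    \item[(i)] $F(x)=x$ for $x\in\cone$;
    \item[(ii)] if $x\notin\cone$ and $F(x)\in\cone$, then $|F(x)|\ge\lambda|x|$;
    \item[(iii)] $F(x)\notin-\cone$ for $x\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\lambda$ is arbitrary, we may change coordinates linearly. The dual cone of $\cone$
has interior points, so we can arrange that all coordinates are negative on
$\cone\setminus\{0\}$. Choose $\mu>1$ with $\mu|z_d|>|z_i|$ for all $i$ and all
$z\in\cone\setminus\{0\}$. Let $\Lambda=\lambda\sqrt d\,(\mu+1)$.

We take $F=F_m\circ\dots\circ F_1$. For $k<m$, the map $F_k$ changes only the pair
$(\alpha,\beta)=(x_{2k-1},x_{2k})$, replacing it by
\[
    P(\alpha,\beta)=\bigl(-\alpha^--\Lambda\beta^++\Lambda\alpha^+,\
    -\beta^-+\Lambda\alpha^+\bigr).
\]
Write $x'$ for the first $2m-2$ coordinates of $x$, and let $u=(0,1,\dots,0,1)\in\R^{2m-2}$.
The last map is
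\begin{align*}
    F_m(x',\alpha,\beta)&=\bigl(x'-\Lambda\mu\alpha^+u,\ -\alpha^--\Lambda\beta^+,\
    -\beta^--\Lambda\alpha^+\bigr)&&\text{if $d$ is even},\\
    F_m(x',\alpha)&=\bigl(x'-\Lambda\mu\alpha^+u,\ -\alpha^--\Lambda\alpha^+\bigr)
    &&\text{if $d$ is odd}.
\end{align*}
Because
\[
    -\alpha^--\Lambda\beta^+=(\alpha-\Lambda\beta)-\alpha^+-\Lambda\beta^-,
\]
each map involving a pair is a linear function of the other $d-2$ coordinates and of
$\alpha-\Lambda\beta$, $\alpha^+$ and $\beta^-$. For odd $d$, the map $F_m$ is linear in $x$
and $\alpha^+$. By Lemma \ref{lem:layer}, each $F_k$ takes one layer of width $d+1$. All of
them fix the negative orthant, which gives (i).

Suppose $P(\alpha,\beta)=(p,q)$. We need three cases.
\begin{enumerate}
    \item[(a)] If $p,q<0$, then $q<0$ forces $\beta<0$, and then $p<0$ forces $\alpha<0$.
    So $(\alpha,\beta)=(p,q)$.
    \item[(b)] If $p<0<q$, then $q>0$ forces $\alpha>0$, and then $p<0$ forces $\beta>0$.
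    So $(\alpha,\beta)=(q,q-p)/\Lambda$.
    \item[(c)] If $p=q=0$, then $\alpha>0$ would give $\beta<0$ and $p>0$. So
    $\alpha\le0\le\beta$ and $\alpha-\Lambda\beta=0$, whence $\alpha=\beta=0$.
\end{enumerate}
The map $F_m$ vanishes only at $0$, and by (c) so does $F$. The last coordinate of $F$ is
never positive, and (iii) follows.

Finally, let $F(x)=z\in\cone\setminus\{0\}$, and let $w$ be the input to $F_m$. The one or
two coordinates of $w$ that follow $w'$ are either all negative or all positive, since
otherwise $z_{d-1}$ or $z_d$ would vanish. If they are negative, then $w=z$, and $x=z\in\cone$
by (a). If they are positive, then
\[
    \alpha=|z_d|/\Lambda,\qquad \beta=|z_{d-1}|/\Lambda\ \text{ (for even $d$)},\qquad
    w'=z'+\mu|z_d|u.
\]
By the choice of $\mu$, every pair in $w'$ falls under (b). Thus
$\|x\|\le(\mu+1)|z|/\Lambda$, which proves (ii).
\end{proof}

\subsection{The skeleton of a network}
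For lower bounds we need to discard the narrow layers, whose number is not controlled. The
\emph{skeleton} of a network is obtained by replacing $\sigma$ with the identity in every
narrow layer and merging consecutive affine maps. Its hidden layers correspond to the wide
layers of the original network.

Fix a hidden neuron of the skeleton, and declare each neuron in the earlier layers to be on
or off, that is, replace its activation by the identity or by zero. The pre-activation of the
chosen neuron becomes an affine function of the input, with coefficients polynomial in the
parameters of the skeleton. The zero sets of the nonconstant functions obtained in this way
are the \emph{walls}. The components of the complement of the walls are the \emph{cells}. The
number of walls is bounded in terms of $d$ and the excess. By induction over the layers,
each neuron of the skeleton has a constant state on each cell.

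Below, $\deg$ denotes the Brouwer degree.

\begin{lemma}\label{lem:skeleton}
Let $f:\R^d\to\R$ be a network of excess $E$, and let $\Omega$ be a bounded component of
$\{f<1\}$. There is a continuous map $G:\R^d\to\R^d$, affine on each cell, such that
\begin{enumerate}
    \item[(i)] $G(\Omega)\cap G(\partial\Omega)=\emptyset$;
    \item[(ii)] $\deg(G,\Omega,G(x))=0$ for all $x\in\Omega$;
    \item[(iii)] if the linear parts of $G$ on two cells are both invertible, then their
    difference has rank at most $2E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be the first narrow hidden layer in which some pre-activation is negative at some
point $x_0\in\Omega$. If there is none, let $\ell=L$ and take any $x_0\in\Omega$. Let $G$ be
the vector of pre-activations of layer $\ell$, computed with the identity in place of
$\sigma$ in the narrow layers, and padded with zeros to have $d$ coordinates. It is affine
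on each cell.

On $\overline\Omega$, the activations of the earlier narrow layers do act as the identity.
Hence $f=g\circ G$ on $\overline\Omega$, where $g$ is the rest of the network and ignores the
padding. Since $f<1$ on $\Omega$ and $f=1$ on $\partial\Omega$, we get (i).

The function $g$ is constant on a ray starting at $G(x_0)$. Indeed, if $\ell<L$ we can
decrease the negative coordinate, and if $\ell=L$ we can change a padded coordinate. This
ray misses $G(\partial\Omega)$, so the degree at $G(x_0)$ is zero. The set $G(\Omega)$ is
connected and misses $G(\partial\Omega)$, which gives (ii).

On a cell, the linear part of $G$ is a product of weight matrices and of diagonal matrices
$D_i$ with entries $0$ or $1$, one for each wide layer $i<\ell$. If the product is
invertible, then $D_i$ has at most $d_i-d$ zeros on its diagonal. For two such cells,
$\rank(D_i-D_i')\le2(d_i-d)$. Replacing the factors one at a time proves (iii).
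\end{proof}

\section{Application to binary classification}\label{sec:binary}

Narrow layers are enough to separate a convex set from the data around it, provided that the
data leaves one ray free.

\begin{prop}\label{prop:ray}
Let $K,Y\subset\R^d$ be nonempty, compact and disjoint, with $K$ convex. Suppose $Y$ misses
a ray that starts in $K$. Then there is a map $N$ of cost $0$ which fixes $K$ pointwise,
such that $K$ and $N(Y)$ are strictly separated by a hyperplane.
\end{prop}

\begin{proof}
Let the ray start at $0\in K$ and have unit direction $e$. Put $\omega(x)=x\cdot e/|x|$ for
$x\neq0$, and choose $\omega_0\in(0,1)$ with $\omega\le\omega_0$ on $Y$. Let
$a=\dist(K,Y)^2/3$ and
\[
    V(x)=\dist(x,K)^2+\kappa|x|^2,
\]
where $\kappa>0$ is so small that $V<a$ on $K$. Then $V$ is $C^1$ and strictly convex, and
$V\ge3a$ on $Y$. Since $V(0)=0$, we have $\nabla V(x)\cdot x\ge V(x)$. The set
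\[
    Z=\{x: a\le V(x)\le\textstyle\max_YV,\ \omega(x)\le\omega_0\}
\]
is compact and contains $Y$.

The set $\{a\le V\le2a,\ \omega=-1\}$ is a compact segment disjoint from $K$. It therefore
lies in an open half-space $H$ whose closure misses $K$. By compactness, there is
$\omega_1\in(-1,0)$ with
\begin{align}\label{halfspace}
    \{a\le V\le2a,\ \omega\le\omega_1\}\subset H.
\end{align}

We choose directions of two kinds. If $z\in Z$ and $\omega(z)<\omega_1$, let $v_z=-z$ and
$O_z=\{\omega<\omega_1\}$. If $\omega(z)\ge\omega_1$, then $\nabla\omega(z)$ is nonzero and
orthogonal to $z$, so $\nabla\omega(z)$ and $\nabla V(z)$ are linearly independent. We can
then choose $v_z$ and $O_z$ so that
\begin{align}\label{turn}
    \nabla\omega\cdot v_z<\frac2a\,\nabla V\cdot v_z<0\quad\text{on }O_z.
\end{align}
Every step ends in $Z$. Let $N$ be given by Lemma \ref{lem:sweep} with $b=2a$.

A step of the first kind ends in $\{\omega<\omega_1\}$, and no step leaves this set. So if
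$x\in Y$ had $\omega(N(x))\ge\omega_1$, all its steps would be of the second kind. Along them
$V$ falls by at least $a$, so by \eqref{turn} $\omega$ would fall by more than $2$. This is
impossible, and \eqref{halfspace} gives $N(Y)\subset H$.
\end{proof}

The wide layers are used to free such a ray.

\begin{coro}\label{coro:convex}
Let $\X_1,\X_2\subset\R^d$ be nonempty compact sets with $\conv(\X_1)\cap\X_2=\emptyset$.
After a translation, there are a map $F$ as in Lemma \ref{lem:open} and a map $N$ of cost $0$
such that $N(F(\X_1))$ and $N(F(\X_2))$ are strictly separated by a hyperplane.
\end{coro}

\begin{proof}
Let $K=\conv\X_1$, and place the origin so that $0<\dist(0,K)<\dist(K,\X_2)$. Then
$\widehat K=\conv(K\cup\{0\})$ misses $\X_2$. The cone $\cone=\{sx:s\ge0,\ x\in K\}$ is
closed and convex, contains $\widehat K$, and contains no line. Apply Lemma \ref{lem:open}
with
\[
    \lambda\,\dist(0,\X_2)>\max_{x\in K}|x|.
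\]
By (i) and (ii), $F$ fixes $K$ and $F(\X_2)$ misses $\widehat K$. By (iii), $F(\X_2)$ also
misses $-\cone$. A ray from a point of $K$ through $0$ lies in $\widehat K\cup(-\cone)$, so
Proposition \ref{prop:ray} applies to $Y=F(\X_2)$.
\end{proof}

For the lower bound we use a convex body that cannot be folded onto itself.

\begin{lemma}\label{lem:body}
There is a compact convex set $K\subset\R^d$ with nonempty interior such that $\partial K$ is
a connected real analytic hypersurface containing no segment, and no affine map with negative
determinant takes $K$ onto itself.
\end{lemma}

\begin{proof}
Let $K_0$ be the convex hull of the $d+2$ points $(2,3,\dots,d+1)$, $e_1,\dots,e_d$ and $0$.
Up to scaling they have a unique affine dependence, whose coefficients are
\[
    1,\ -2,\ \dots,\ -(d+1),\ \ \textstyle\sum_{i=2}^{d+1}i-1.
\]
Each sign occurs at least twice, so all the points are vertices. An affine symmetry of $K_0$
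permutes them and preserves the dependence up to sign. The absolute values of the
coefficients are distinct, so the symmetry is the identity.

Write $K_0=\bigcap_i\{h_i\le0\}$ with finitely many nonconstant affine functions $h_i$, and
for $s>0$ let $K_s=\{\sum_i\exp(sh_i)\le1\}$. The defining function is analytic and strictly
convex, and for large $s$ its minimum is less than $1$. So $\partial K_s$ has the required
properties. Moreover $K_s\to K_0$ in the Hausdorff metric as $s\to\infty$. If $K_s$ had a
symmetry with negative determinant for arbitrarily large $s$, these maps would have
determinant $-1$ and bounded coefficients. A limit of them would be a symmetry of $K_0$ with
determinant $-1$. Hence $K=K_s$ works for large $s$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $K$ be as in Lemma \ref{lem:body}. For all sufficiently small $\delta>0$, every network
$f:\R^d\to\R$ with $f<1$ on $K$ and $f\ge1$ on $\{x:\dist(x,K)=\delta\}$ has excess at least
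$d/2$.
\end{prop}

\begin{proof}
Suppose there are such networks with $2E<d$ for a sequence $\delta\to0$. We pass to
subsequences freely. For each $\delta$, let $\Omega$ be the component of $\{f<1\}$ containing
$K$. It is bounded, and
\begin{align}\label{shell}
    \Omega\subset\{\dist(\cdot,K)<\delta\},\qquad
    \partial\Omega\subset\{0<\dist(\cdot,K)\le\delta\}.
\end{align}
Let $G$ be given by Lemma \ref{lem:skeleton}. Call a cell \emph{regular} if the affine map by
which $G$ acts on it is invertible.

Consider the walls, together with their preimages under all maps $(A')^{-1}\circ A$, where
$A$ and $A'$ are the affine maps of two regular cells. The number of these hyperplanes is
bounded independently of $\delta$. We may assume that it is constant, and that each
hyperplane converges or leaves every bounded set. A hyperplane meets $\partial K$ in a closed
set that is nowhere dense in $\partial K$. So there is an open ball $B$, centered at a point
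$x_0\in\partial K$, whose closure misses the limiting hyperplanes. For small $\delta$, this
fixed ball misses all the hyperplanes under consideration. In particular it lies in one cell,
on which $G$ is an affine map $A$.

This cell is regular for small $\delta$. Otherwise, the linear part of $A$ would annihilate
unit vectors $u_\delta\to u$. As $\partial K$ contains no segment, there is $s\ne0$ with
$x_0+su\in B\setminus K$. For small $\delta$, the segment from $x_0$ to $x_0+su_\delta$ then
meets both $\Omega$ and $\partial\Omega$. Since $G$ is constant on it, this contradicts Lemma
\ref{lem:skeleton}(i).

The images under $G$ of the walls and of the nonregular cells have measure zero. Choose
$x\in B\cap K$ with $G(x)$ outside them. Then $\deg(G,\Omega,G(x))$ is the sum of the signs
of $\det DG$ over the preimages of $G(x)$ in $\Omega$. The sum is zero, so some preimage
$x'\in\Omega$ lies in a regular cell whose map $A'$ has orientation opposite to $A$. Put
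$T_\delta=(A')^{-1}\circ A$. Its determinant is negative, and its linear part has eigenvalue
$1$, by Lemma \ref{lem:skeleton}(iii) and $2E<d$. The set $T_\delta(B)$ contains $x'$ and
misses the walls, so it lies in the cell of $x'$. Therefore
\[
    G\circ T_\delta=G\quad\text{on }B.
\]

Let $\gamma$ be a path in $B$ starting at $x$. Both $\gamma$ and $T_\delta\circ\gamma$ start
in $\Omega$. By Lemma \ref{lem:skeleton}(i), at the first time that either reaches
$\partial\Omega$, both do. Taking paths in $B\cap K$ shows that
$T_\delta(B\cap K)\subset\Omega$. The coefficients of $T_\delta$ are thus bounded, and we may
assume $T_\delta\to T$. Now let $w\in B\cap\partial K$. Take the path that runs straight from
$x$ to $w$ and then follows the outer normal for a distance $\delta$. For small $\delta$ it
stays in $B$, and by \eqref{shell} it first meets $\partial\Omega$ at a point $w_\delta$ with
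$|w_\delta-w|\le\delta$. Then $T_\delta(w_\delta)\in\partial\Omega$, and in the limit
$T(w)\in\partial K$.

Thus $T$ maps a nonempty open part of $\partial K$ into $\partial K$. By analyticity and
connectedness, $T(\partial K)\subset\partial K$. Also $\det T\le0$, and the linear part of $T$
has eigenvalue $1$. If $T$ is singular, each fiber of $T$ that meets $K$ also meets
$\partial K$. Then $T(K)=T(\partial K)$ is a convex subset of $\partial K$, hence a point,
which is incompatible with the eigenvalue $1$. If $T$ is invertible, then $T(K)$ is a convex
body whose boundary lies in $\partial K$, so $T(K)=K$. This contradicts the choice of $K$.
\end{proof}

Corollary \ref{coro:convex} and Proposition \ref{prop:lower} combine into our first main
result.

\begin{thm}\label{thm:convex}
Let $d\ge2$ and $m=\lceil d/2\rceil$.
\begin{enumerate}
    \item[(a)] Let $\X_1,\X_2\subset\R^d$ be compact classes with
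    $\conv(\X_1)\cap\X_2=\emptyset$, labeled by any two vectors $y_1,y_2\in\R^{d_L}$. Then
    the data is interpolated by a ReLU network with hidden widths
    \[
        d_1=\dots=d_m=d+1,\qquad d_{m+1}=\dots=d_{L-1}=d.
    \]
    \item[(b)] There are classes as in (a) such that every ReLU network which interpolates
    them with distinct labels, or merely maps them to opposite sides of a hyperplane, has
    excess at least $m$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), Corollary \ref{coro:convex} gives an affine function $h$ with $h\le0$ on
$N(F(\X_1))$ and $h\ge1$ on $N(F(\X_2))$. Two more narrow layers compute
$s=1-(1-h^+)^+$, and the output is $y_1+s(y_2-y_1)$.

For (b), take $\X_1=K$ and $\X_2=\{x:\dist(x,K)=\delta\}$ as in Proposition
\ref{prop:lower}. Composing the output with a suitable affine function gives a network of the
kind considered there, with the same excess. The excess is an integer, so it is at least $m$.
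\end{proof}

In the plane, the single layer of width $d+1$ used in \cite{Ewa25} therefore serves for every
convex set, once further narrow layers are allowed. For $d\ge3$ it does not.

\begin{remark}\label{rem:depth}
The total depth in (a) cannot be bounded in terms of $d$. At bounded width and depth, a
generic level set of a scalar network lies in a bounded number of hyperplanes. For small
$\delta$, these cannot pass within $\delta$ of every point of the unit sphere.
\end{remark}

\section{Application to multiclass classification}\label{sec:multi}

A \emph{Lipschitz hypersurface} is a nonempty compact set $M\subset\R^d$ which, near each of
its points and in suitable affine coordinates $(\xi,t)\in\R^{d-1}\times\R$, is the graph
$t=\phi(\xi)$ of a Lipschitz function. Boundaries of convex bodies and closed embedded $C^1$
hypersurfaces are examples, and so are finite disjoint unions of these. The components of
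$\R^d\setminus M$ are the \emph{regions} of $M$, and $U$ denotes the unbounded one. We say that
$M$ \emph{separates} the compact classes $\X_1,\dots,\X_Q$ if they miss $M$ and no region
meets two of them.

We will push the data in $U$ to a fixed distance from $M$, one patch of $\partial U$ at a
time, and then collapse it to a point. A patch may be hidden behind other parts of $M$, so we
begin with changes of coordinates that expose it. Let $\mathcal G$ be the group generated by
the invertible affine maps and the maps
\begin{align}\label{shear}
    x\mapsto x+\bigl(\min_jh_j(x)\bigr)^+v,\qquad c_j:=1+\nabla h_j\cdot v>0,
\end{align}
where the $h_j$ are finitely many affine functions. On each line parallel to $v$, the map
\eqref{shear} is the maximum of the identity and a minimum of increasing affine functions.
Inverting these, we find that its inverse is $x\mapsto x-(\min_jh_j(x)/c_j)^+v$. So every
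element of $\mathcal G$ is a bi-Lipschitz homeomorphism of finite cost.

\begin{lemma}\label{lem:straighten}
Let $\gamma$ be a simple polygonal path with finitely many corners, which starts at $p$ and
ends in a ray. There is $S\in\mathcal G$, equal to the identity near $p$, such that
$S(\gamma)$ is a ray.
\end{lemma}

\begin{proof}
It is enough to find $S$ that is affine near $p$, and by induction it is enough to remove the
first corner. Choose affine coordinates in which $p=e_1$, the first corner is $0$, and the
second edge has direction $e_2-e_1$. For small $r\in(0,1)$, the box
$[0,1+r]\times[-r,r]^{d-1}$ meets $\gamma$ only in its first edge. With $\epsilon=r/4$, let
\begin{align*}
    S_1(x)&=x-\Bigl(\min\Bigl\{(1-\epsilon)x_1,\ \frac{1+r-x_1}{r},\
    \min_{i\ge2}\frac{r-|x_i|}{r}\Bigr\}\Bigr)^+e_1,\\
    S_2(x)&=x-\Bigl(\min\Bigl\{x_1,\ \min_{i\ge1}\frac{r-|x_i|}{2}\Bigr\}\Bigr)^+e_2.
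\end{align*}
Both have the form \eqref{shear} and are the identity outside the box. The map $S_2\circ S_1$
is affine near $e_1$, and it sends $se_1$ to $\epsilon s(e_1-e_2)$ for $0\le s\le1$. This
aligns the first edge with the second and fixes the rest of $\gamma$.
\end{proof}

In the next two statements, $\rho(x)$ is the distance from $x$ to $M$ in the maximum norm.
The essential point is that the constants do not depend on the data $Y$.

\begin{prop}\label{prop:patch}
For each $p\in\partial U$ there are an open neighborhood $O$ of $p$, a constant $c>0$ and an
integer $n$ with the following property. For every compact $Y\subset\R^d\setminus M$, there is
a map $\Psi$ of cost at most $n$ which keeps each point of $Y$ in its region and satisfies
\begin{align}
    \rho(\Psi(x))&\ge c\min(1,\|\Psi(x)-x\|)&&\text{for }x\in Y,\label{patch1}\\
    \rho(\Psi(x))&\ge c&&\text{for }x\in Y\cap O.\label{patch2}
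\end{align}
\end{prop}

\begin{proof}
Conjugating by an element of $\mathcal G$ that does not depend on $Y$ only changes $O$, $c$
and $n$. We first use this freedom to put $M$ in a normal form.

Choose coordinates so that $p=0$ and $M$ is a graph $t=\phi(\xi)$ near $0$. Extend $\phi$ to a
Lipschitz function on $\R^{d-1}$. At least one of the two local sides of the graph lies in
$U$, and we may assume that the upper side does. Continue a short upward segment from $0$ by a
polygonal path in $U$ that ends in a ray, and erase loops. The resulting simple path still
starts vertically. By Lemma \ref{lem:straighten}, we may assume that it is the upper half of
the $t$-axis. By compactness, there are then $r,r'>0$ such that
$M\cap\{\|\xi\|\le r,\ t\ge-r'\}$ is the graph of $\phi$ over $\{\|\xi\|\le r\}$.

Next apply the map $t\mapsto t-\Lambda\min(r,\|\xi\|)$, which belongs to $\mathcal G$. For
large $\Lambda\ge2\Lip\phi$, it takes all points of $M$, and of the graph of $\phi$, with
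$\|\xi\|\ge r$ below the level $-r'$. Finally multiply $t$ by $4/r'$ and $\xi$ by
$4\Lambda/r'$. With a rescaled $\phi$, we obtain
\begin{align}\label{normal}
    M\cap\{t\ge-4\}=\{\psi=0,\ t\ge-4\},\qquad \psi(\xi,t)=t+\|\xi\|-\phi(\xi),
\end{align}
where $\phi(0)=0$ and $\Lip\phi\le1/2$ in the maximum norm. In these coordinates we prove the
claim with $O=\{t>-1\}$, $c=1/24$ and $n=\lceil d/2\rceil$.

We use the wide layers to clear the axis above $p$. Choose $R\ge2$ with
$M\subset\{\|x\|\le R-1\}$, and let
\[
    \cone=\{\|\xi\|\le-Rt\},\qquad D=\cone\cap\{\|x\|\le R\}.
\]
On $\{\psi=0\}$ we have $\|\xi\|\le-2t$, so \eqref{normal} gives $M\subset D$. The complement
of the compact convex set $D$ is connected, so it lies in $U$. Since $0\notin Y$, Lemma
\ref{lem:open} with large $\lambda$ gives a map $F$ that fixes $Y\cap\cone$ and sends
$Y\setminus\cone$ into the complement of $D$. Hence $F$ keeps each point of $Y$ in its region.
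The set $Y'=F(Y)$ misses $-\cone$, and in particular the upper half of the $t$-axis.

Now we use narrow layers. On the compact set $Y'\cap\{t\ge-3\}$ we have $\psi\ne0$. Since
$\psi(0,t)=t$, we also have $\xi\ne0$ at those of its points where $\psi>0$. So for some small
$\delta>0$ and large $R'\ge3$, the set $Y'$ lies in the compact set $Z$ of points that satisfy
$t\ge-R'$, $\|\xi\|+4t\le R'$, and at least one of
\[
    t\le-3,\qquad \psi\le-\delta,\qquad \min(\psi,\|\xi\|)\ge\delta.
\]
Let $V(x)=t+\kappa|x|^2$, $a=-2$ and $b=-3/2$. Take $\kappa>0$ so small that, on $Z$, we have
$\kappa|x|^2\le1$ and $\nabla V\cdot(\zeta,-1)<0$ whenever $\|\zeta\|\le4$. A point
$z=(\xi_z,t_z)\in Z$ with $V(z)\ge b$ has $t_z\ge-5/2$. Let $O_z\subset\{t>-3\}$ be a ball
around it, of radius less than $\delta$, on which $\psi$ has constant sign. Put
\[
    v_z=(0,-1)\ \text{ if }\psi(z)<0,\qquad v_z=(4\sgn\xi_z,-1)\ \text{ if }\psi(z)>0,
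\]
where the sign is taken in each coordinate.

Consider a step from $x=(\xi,t)$ to $x+sv_z$. In the first case $\psi$ falls by $s$. In the
second case $\|\xi\|\ge\delta$, so a coordinate of $\xi$ of largest modulus has the same sign
as the corresponding coordinate of $\xi_z$. Then $\|\xi\|$ grows by exactly $4s$, and $\psi$
grows by at least $-s+4s-2s=s$. In both cases the step misses $M$, ends in $Z$, has length at
most $4s$ in the maximum norm, and increases $|\psi|$ by at least $s$.

Let $N$ be given by Lemma \ref{lem:sweep}. If $x\in Y'$ and $N(x)\ne x$, then
$N(x)\in\{t>-3\}$ and $|\psi(N(x))|\ge\|N(x)-x\|/4$. As $\psi$ is $3$-Lipschitz,
\eqref{normal} yields
\begin{align}\label{gain}
    \rho(N(x))\ge\min\bigl(1,\|N(x)-x\|/12\bigr)\qquad\text{for all }x\in Y'.
\end{align}
If $x\in Y'$ has $t\ge-1$, then it moves by at least $1/2$, because $N(x)\in\{t\le-3/2\}$. So
$\rho(N(x))\ge1/24$. The same bound holds if $\rho(x)\ge1$: use the triangle inequality when
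$x$ moves by at most $1/2$, and \eqref{gain} otherwise. Every point of $F(Y\setminus\cone)$
falls under one of these two cases, since a point outside $D$ with $t\le-1$ has $\|x\|>R$.

Therefore $\Psi=N\circ F$ satisfies $\rho(\Psi(x))\ge1/24$ for all $x\in Y\setminus\cone$ and
all $x\in Y\cap O$. For $x\in Y\cap\cone$ we have $F(x)=x$, and \eqref{patch1} follows from
\eqref{gain}.
\end{proof}

\begin{coro}\label{coro:collapse}
Suppose $M\subset\{\|x\|\le R-1\}$, and let $q=(R,\dots,R)$. There is an integer $n$ such
that, for every compact $Y\subset\R^d\setminus M$, some map of cost at most $n$ keeps each
point of $Y$ in its region and sends $Y\cap U$ to $q$.
\end{coro}

\begin{proof}
Cover $\partial U$ by finitely many neighborhoods $O_1,\dots,O_J$ from Proposition
\ref{prop:patch}, with a common constant $c\le1$. Choose $r>0$ so that every ball of radius
$r$ in the maximum norm centered on $\partial U$ lies in some $O_k$. Choose $\epsilon>0$ with
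$(J+1)(2/c)^J\epsilon<\min(c,r)$. Apply the corresponding maps $\Psi_1,\dots,\Psi_J$ in turn,
each chosen for the current image of $Y$. Their total cost is bounded independently of $Y$.

Let $x_0\in Y\cap U$ and $x_k=\Psi_k(x_{k-1})$. We claim that $\rho(x_J)\ge\epsilon$. Whenever
$\rho(x_k)<c$, inequality \eqref{patch1} gives
\[
    \|x_k-x_{k-1}\|\le\rho(x_k)/c,\qquad \rho(x_{k-1})\le2\rho(x_k)/c.
\]
If $\rho(x_J)<\epsilon$, backward induction shows that $\rho(x_k)<c$ for all $k$, and that all
the $x_k$ are within $r$ of a point of $\partial U$ nearest to $x_J$. They then lie in a single
$O_k$, and \eqref{patch2} gives $\rho(x_k)\ge c$ for that $k$. This contradiction proves the
claim.

Now apply the clipping $\pi_R$. It fixes the compact set $D_0=\R^d\setminus U$, and it leaves
the image of $Y\cap U$ in the compact set
\[
    D_1=\{x\in U:\|x\|\le R,\ \rho(x)\ge\epsilon\}.
\]
These two sets are disjoint and do not depend on $Y$. By Lemma \ref{lem:HS}, some string is
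negative on $D_0$ and greater than $1$ on $D_1$. Taking its maximum with $0$ and then the
minimum with $1$ gives a string $g$ equal to $0$ on $D_0$ and to $1$ on $D_1$. The map
$x\mapsto\pi_R(x+2g(x)q)$ fixes $D_0$ and sends $D_1$ to $q$.
\end{proof}

Working inward through the regions, we obtain our second main result.

\begin{thm}\label{thm:general}
Let $d\ge2$, and let $M\subset\R^d$ be a Lipschitz hypersurface. There is an integer $n(M)$
with the following property. Any compact classes $\X_1,\dots,\X_Q$ separated by $M$, with any
labels $y_1,\dots,y_Q\in\R^k$, $k\le d$, are interpolated by a ReLU network in which at most
$n(M)$ hidden layers have width $d+1$ and all other hidden layers have width $d$.
\end{thm}

\begin{proof}
The set $M$ has finitely many components. We use standard consequences of the Jordan--Brouwer
theorem. Each component has a bounded inside and an unbounded outside. Two insides are either
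nested or have disjoint closures. Two points off $M$ lie in the same region exactly when they
are inside the same components.

We argue by induction on the number $\nu(M)$ of components that enclose another component. In
all cases, we begin by applying Corollary \ref{coro:collapse} to $Y=\bigcup_j\X_j$. After this
the classes are still separated by $M$, and any data in $U$ sits at $q$.

Suppose $\nu(M)=0$. The closures of the bounded regions and the set $\{q\}$ are disjoint
compact sets $D_1,\dots,D_J$. They do not depend on the data, and each meets at most one class.
By Lemma \ref{lem:HS}, there is a fixed string $g$ with $|g-i|<1/3$ on $D_i$. It remains to
compose $g$ with a piecewise affine curve
\[
    s\mapsto w_0+\sum_{j=1}^{2J-2}(s-s_j)^+w_j\in\R^k,\qquad s_1<\dots<s_{2J-2},
\]
that takes the required label on each interval $[i-1/3,i+1/3]$. Since
$(s-s_{j+1})^+=((s-s_j)^++s_j-s_{j+1})^+$, this takes $2J-2$ layers of width $k+1\le d+1$, with
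$k$ neurons holding the partial sum.

Suppose $\nu(M)>0$. Choose a component $\Sigma$ that encloses another component and is enclosed
by none. Form $M'$ from $M$ by removing $\Sigma$ and adding the boundary of the cube
$\{\|x-q\|\le1/2\}\subset U$. This is a Lipschitz hypersurface that does not depend on the data,
and $\nu(M')=\nu(M)-1$. Removing $\Sigma$ merges only two regions, namely $U$ and the region
just inside $\Sigma$. The data from $U$ is now alone in the new cube. So $M'$ separates the
transformed classes, and the induction hypothesis completes the proof.
\end{proof}

The dependence on $M$ cannot be removed. In the worst case, $n(M)$ grows at least linearly
with the number of components.

\begin{prop}\label{prop:spheres}
If $J>(d+1)(d+2)n$, there are two compact classes, separated by a union of $J$ disjoint
spheres, which no map of cost at most $n$ interpolates with labels $0$ and $1$.
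\end{prop}

\begin{proof}
The skeletons in question have at most $n$ hidden layers, all of width $d+1$. Appending layers
only adds walls, so we may assume there are exactly $n$. The walls are then determined by a
vector $\underline\theta$ of at most $(d+1)(d+2)n<J$ parameters. The set of tuples
$(\underline\theta,x_1,\dots,x_J)$ in which each $x_i$ lies on a wall is semialgebraic, and its
fibers over $\underline\theta$ have dimension at most $J(d-1)$. Its projection to $(\R^d)^J$
thus has dimension less than $Jd$, and is nowhere dense \cite{BCR98}. Choose disjoint closed
balls $\overline B(x_i,2r)$ whose product misses this projection. For every
$\underline\theta$, one of these balls misses all the walls.

Let $\X_1=\{x_1,\dots,x_J\}$ and $\X_2=\bigcup_i\partial B(x_i,2r)$. These classes are separated
by $\bigcup_i\partial B(x_i,r)$. Suppose a network $f$ of the given kind equals $0$ on $\X_1$
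and $1$ on $\X_2$, and pick a ball $\overline B(x_i,2r)$ that misses its walls. The component
$\Omega$ of $\{f<1\}$ containing $x_i$ lies in this ball, so the map $G$ of Lemma
\ref{lem:skeleton} is affine on $\overline\Omega$. If it is singular there, then (i) of that
lemma fails. If it is invertible, then the degree in (ii) is $\pm1$. Either way we have a
contradiction.
\end{proof}

\end{document}
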